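# BLIND GRAPH MULTI-FILTER IDENTIFICATION ON UNKNOWN SPARSE GRAPHS WITH GENERIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu, Iglesias, Marques and Segarra gave conditions under which graph filters sharing an unknown input can be identified from their outputs on a known graph. We show that a sparse graph need not be known. Consider a strongly connected graph with in- and out-degrees at most $k$ and at least $6(k+3)^3L$ nodes, and $k+3$ filters with known orders between $k+3$ and $L$. For almost all weights (diagonal included), filters and inputs, one output per filter determines the graph, its weights, the filters and the input. Uniqueness holds among all graphs with no more edges, up to a scaling of the input and an affine change of the frequency variable. For regular digraphs and filters of equal order, neither the number of filters nor their order can be lowered below $k+3$. We also extend the known-graph condition, for almost every input, to graphs with errors at a few unknown nodes. The results concern uniqueness from noiseless data.

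*Index Terms*— blind identification, graph filter, topology inference, Krylov subspace, generic identifiability

## 1. INTRODUCTION

The states of the agents in a network are often easier to record than the interactions between them. Opinions can be polled and neural activity can be imaged, while influence and connectivity have to be inferred. Graph signal processing encodes the interactions in a sparse matrix, the shift, and describes a linear network process by a polynomial in that matrix, a graph filter [1]. Learning a process whose input is hidden then becomes a blind identification problem [2].

Zhu et al. [3] studied several filters driven by a single unknown input, extending the cross-relation method of [4]. They proved that filters with no common root are identifiable once the input excites $L_{\max}+L_{\min}-1$ distinct graph frequencies. Their journal article [5] adds a necessary and sufficient rank test. Both papers require the exact shift. Work that relaxes this requirement draws on other information. The estimators in [6, 7] observe the inputs and know the support or a perturbed copy of the shift. The blind methods in [8, 9] use sparse inputs and an approximate graph. Topology inference from diffused signals [10, 11] uses second-order statistics of many realizations. To our knowledge, no uniqueness result is available when the graph, the filters and their single dense input are all unknown.

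**Contributions and paper outline.** We first extend the condition of [3] to a shift with a few incorrect rows, for almost every input (Proposition 1). Our main result, Proposition 2, dispenses with the shift altogether: on every large enough strongly connected graph of degree at most $k$ with generic weights, $k+3$ generic filters of order at least $k+3$ and a generic input have a unique sparsest explanation. Proposition 3 shows that $k+3$ is the exact threshold for regular digraphs and equal orders.

The comparison of output varieties and their tangent spaces is adapted from the theory of generic global rigidity, due to Connelly [12], Gortler, Healy and Thurston [13] and, for unknown graphs, Gortler, Theran and Thurston [14]. The new ingredients are the computation of those tangent spaces for graph filters and a proof that one Krylov subspace determines a generic sparse shift. Section 2 gives background, Section 3 contains the results, Section 4 proves the two lemmas behind the main one, and Section 5 concludes.

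## 2. PRELIMINARIES

**Graph filters.** Let $\mathcal G$ be a loopless digraph with $N$ nodes and edge set $\mathcal E$. Write $\mathcal N_a=\{b:(b,a)\in\mathcal E\}$, and call $\mathcal C_a=\mathcal N_a\cup\{a\}$ the neighborhood of $a$. As in [3], a shift is a matrix with $S_{ab}=0$ for $b\notin\mathcal C_a$, so its diagonal is free. We treat two models together. In the *directed model*, $\mathcal S_{\mathcal G}$ is the space of all shifts. In the *symmetric model*, every graph under consideration is undirected (an edge counts as two ordered pairs), and $\mathcal S_{\mathcal G}$ is the space of symmetric shifts.

Let $\mathcal P_j$ denote the polynomials of degree less than $j$. A filter of order $L_i$ is $p_i(S)$ with $p_i\in\mathcal P_{L_i}$. We write $p=[p_1,\dots,p_M]^\top$, with derivative $\dot p$, and $L_{\max},L_{\min}$ for the extreme orders. The outputs $y_i=p_i(S)x$ are the columns of

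$$\Phi(S,x,p)=[\,p_1(S)x,\dots,p_M(S)x\,]. \tag{1}$$

The Krylov subspaces of $(S,x)$ are $\mathcal K_j(S,x)=\{u(S)x:u\in\mathcal P_j\}$.

**Identification on a known graph.** Any triple $(S',x',p')$ that produces the outputs satisfies the cross relations

$$p'_j(S')\,y_i=p'_i(S')\,y_j\qquad\text{for all } i,j. \tag{2}$$

Let $S$ be diagonalizable, and let $|\Omega|$ be the number of distinct eigenvalues excited by $x$. By [3, Prop. 2], the only solutions of (2) with $S'=S$ are the multiples of $p$, provided that $|\Omega|\ge L_{\max}+L_{\min}-1$ and the $p_i$, of degrees $L_i-1$, have no common root.

**Generic points.** A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every real point is generic. The proofs take place over $\mathbb C$ and use the following standard facts [15].

- **(G1)** A set defined over $\mathbb Q$ by polynomial equations, inequations and quantifiers is constructible. If it contains a generic point, it is dense in the usual topology.
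- **(G2)** A matrix of polynomials over $\mathbb Q$ attains its maximum rank at every generic point.
- **(G3)** Let $\Phi$ be a polynomial map over $\mathbb Q$, let $\theta$ be generic, and let $\mathcal V$ be the Zariski closure of the image. Then $\mathcal V$ is irreducible, and $\Phi(\theta)$ is a smooth point that lies in no proper subvariety of $\mathcal V$ defined over $\mathbb Q$. The tangent space there is the range of $d\Phi_\theta$, and $\dim\mathcal V$ is the transcendence degree of $\mathbb Q(\Phi(\theta))$.

For example, $\dim\mathcal K_j(S,x)=j$ for generic $(S,x)$ and $j\le N$. This follows from (G2) by taking a diagonal $S$ with distinct entries and $x=\mathbf 1$.

## 3. JOINT ESTIMATION OF NETWORK PROCESSES AND THEIR GRAPH

**Problem 1** *From the outputs $y_1,\dots,y_M$ and the orders $L_1,\dots,L_M$, determine the filters when the input is unknown and the shift is inaccurate or unavailable.*

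Section 3.1 treats an inaccurate shift, and Section 3.2 an unavailable one.

### 3.1. Partially known graph

Suppose a nominal shift is wrong in at most $t$ rows, at unknown positions and by arbitrary amounts. Every admissible candidate then differs from the true shift in at most $r=2t$ rows.

**Proposition 1** *Let $\mathcal X\subseteq\mathbb R^N$ be an $S$-invariant subspace of dimension $K$ on which $S$ has $K$ distinct eigenvalues. Suppose that:*

*i) $K\ge L_{\max}+L_{\min}-1+r(L_{\max}-1)$, and*

*ii) the $p_i$ have degrees $L_i-1$ and no common root.*

*Then, for almost every $x\in\mathcal X$ and every $S'$ that differs from $S$ in at most $r$ rows, each solution of (2) with $p'_i\in\mathcal P_{L_i}$ is a multiple of $p$. If $r=0$, this holds for every $x$ that excites all $K$ eigenvalues.*

**Proof:** Fix a set $\mathcal A$ of at most $r$ rows, and put
$$\mathcal W=\operatorname{span}\{S^je_a:a\in\mathcal A,\ 0\le j\le L_{\max}-2\},\qquad s=L_{\max}+L_{\min}-1.$$
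By *i)*, $\dim\mathcal W\le K-s$. Over $\mathbb C$, we can therefore select $s$ vectors from an eigenbasis of $\mathcal X$ that are independent modulo $\mathcal W$. If $x$ is their sum, then $x,Sx,\dots,S^{s-1}x$ are independent modulo $\mathcal W$. This is the nonvanishing of a minor, so it holds for almost every real $x\in\mathcal X$, simultaneously for all $\mathcal A$. For $r=0$ it holds whenever $x$ excites all $K$ eigenvalues.

Let $S'-S$ be supported on the rows in $\mathcal A$. Since $S'^l-S^l=\sum_{j<l}S^j(S'-S)S'^{\,l-1-j}$, the range of $p'_i(S')-p'_i(S)$ lies in $\mathcal W$. Hence (2) gives
$$(p'_jp_i-p'_ip_j)(S)\,x\in\mathcal W.$$
Choose $i$ with $L_i=L_{\min}$. The polynomial on the left then has degree less than $s$, so it is zero for every $j$. Thus $p'=(p'_i/p_i)\,p$. The ratio has no pole because the $p_j$ have no common root, and it is constant because $\deg p'_i\le\deg p_i$. □

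Taking $r=0$ and $\mathcal X=\mathcal K_N(S,x)$, so that $K=|\Omega|$, recovers [3, Prop. 2]. Each incorrect row costs at most $2(L_{\max}-1)$ further frequencies. The condition cannot be met when all rows are unknown, and that case needs another argument.

### 3.2. Unknown graph

For $\alpha,\gamma\neq0$ and any $\beta$, the outputs are unchanged by

$$(S,\ x,\ p(z))\ \longmapsto\ \big(\alpha S+\beta I,\ \gamma x,\ \gamma^{-1}p((z-\beta)/\alpha)\big). \tag{3}$$

We call such triples *equivalent*. Knowing one edge weight and one diagonal entry reduces (3) to the scalar ambiguity of [3].

Some restriction on the candidate shifts is unavoidable. If all orders equal $L$ and $\tau$ is not an eigenvalue, the same outputs arise from the shift $(S-\tau I)^{-1}$, the input $(S-\tau I)^{L-1}x$ and the filters $z^{L-1}p_i(\tau+1/z)$. It turns out to be enough to ask for a graph with the fewest edges.

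**Proposition 2 (main result)** *In either model, let $\mathcal G$ be strongly connected with in- and out-degrees at most $k$. Suppose that:*

*i) at least $k+3$ of the filters have order at least $k+3$, and*

*ii) $N\ge 6(k+3)^3L_{\max}$.*

*Then almost every real $(S,x,p)$ with $S\in\mathcal S_{\mathcal G}$ has the following property. If $S'$ has at most $|\mathcal E|$ nonzero off-diagonal entries, $p'_i\in\mathcal P_{L_i}$ for all $i$, and $\Phi(S',x',p')=\Phi(S,x,p)$, then $(S',x',p')$ is equivalent to $(S,x,p)$.*

The competing triple need not be generic, and its graph need not be connected or of bounded degree.

Put $m=k+3\ge4$ and $L=L_{\max}$. Number the filters so that $L_1,\dots,L_m\ge m$ and $L_1\le L_2$. In the next two lemmas and their proofs, $\mathcal G$ is as in Proposition 2 and only these $m$ filters are retained. Thus $\Phi$ is defined on
$$\Theta_{\mathcal G}=\mathcal S_{\mathcal G}\times\mathbb C^N\times\mathcal F,\qquad \mathcal F=\mathcal P_{L_1}\times\dots\times\mathcal P_{L_m}.$$

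**Lemma 1** *Let $\theta=(S,x,p)\in\Theta_{\mathcal G}$ be generic. Then $\ker d\Phi_\theta$ has dimension three. Moreover, if $we_1^\top$ and $we_2^\top$ both lie in the range of $d\Phi_\theta$, then $w\in\mathcal K_{L_1}(S,x)$.*

**Lemma 2** *Let $m\le\ell\le L$. Let $\mathcal G'$ be a graph on the same nodes with $|\mathcal E'|=|\mathcal E|$ and, in the directed model, with in-degrees at most $L+1$. Suppose that $(S',x')\in\mathcal S_{\mathcal G'}\times\mathbb C^N$ is generic and that $\mathcal K_\ell(S',x')=\mathcal K_\ell(S,x)$ for some $(S,x)\in\mathcal S_{\mathcal G}\times\mathbb C^N$. Then $\mathcal G'=\mathcal G$ and $S\in\operatorname{span}\{I,S'\}$.*

**Proof of Proposition 2:** Let $\theta\in\Theta_{\mathcal G}$ be generic and put $Y=\Phi(\theta)$. Let $\mathcal G'$ be the graph of $S'$, and let $\theta'\in\Theta_{\mathcal G'}$ be the competing triple. Denote the closures of the images of $\Theta_{\mathcal G}$ and $\Theta_{\mathcal G'}$ by $\mathcal V$ and $\mathcal V'$.

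Since $Y\in\mathcal V'$, (G3) gives $\mathcal V\subseteq\mathcal V'$. By Lemma 1 and the invariance (3),
$$\dim\Theta_{\mathcal G}-3=\dim\mathcal V\le\dim\mathcal V'\le\dim\Theta_{\mathcal G'}-3\le\dim\Theta_{\mathcal G}-3 .$$
Therefore $\mathcal V=\mathcal V'$ and $|\mathcal E'|=|\mathcal E|$.

We may assume that $\theta'$ is generic. To see this, apply (3) with $\alpha,\beta,\gamma$ algebraically independent over $\mathbb Q(\theta')$, and call the result $\theta''$. As $Y$ has rank greater than one, $S'$ is not scalar and $x'\ne0$. Hence $\alpha,\beta,\gamma\in\mathbb Q(\theta',\theta'')$, and $\mathbb Q(\theta'')$ has transcendence degree at least three over $\mathbb Q(Y)$. Its transcendence degree over $\mathbb Q$ is then at least $\dim\mathcal V+3=\dim\Theta_{\mathcal G'}$. So $\theta''$ is generic, and we rename it $\theta'$. In particular, $\dim\ker d\Phi_{\theta'}=3$.

Any $D\in\mathcal S_{\mathcal G'}$ that annihilates $\mathcal K_{L-1}(S',x')$ gives an element $(D,0,0)$ of this kernel. In the directed model, a node of in-degree at least $L+2$ would give four independent such matrices supported on its row. Thus $\mathcal G'$ satisfies the hypotheses of Lemma 2.

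Now let $w\in\mathcal K_{L_1}(S',x')$. Varying $p'_1$ or $p'_2$ shows that $we_1^\top$ and $we_2^\top$ are tangent to $\mathcal V'=\mathcal V$ at $Y$. By (G3) and Lemma 1, $w\in\mathcal K_{L_1}(S,x)$. The two Krylov subspaces have the same dimension, so they coincide. Lemma 2 shows that $S$ is an affine function of $S'$, and after applying (3) we have $S'=S$.

Finally, $x'=u(S)x$ for some nonzero $u\in\mathcal P_{L_1}$, and $S^{L_1-1}x'\in\mathcal K_{L_1}(S,x)$. The vectors $x,\dots,S^{2L-1}x$ are independent, so $u$ is constant and we can rescale to $x'=x$. The same independence gives $p'_i=p_i$ for all $M$ filters. □

For example, four generic filters of order $L\ge4$ identify a generically weighted directed cycle on $N\ge384L$ nodes, including the order of its nodes. The number of filters does not grow with $L$ or $N$, although each output value depends on the weights up to $L-1$ hops away. We next give a matching necessary condition.

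**Proposition 3** *In the directed model, let every node have in-degree $k$, and let all $M\ge2$ filters have order $L\ge2$. If $\min\{M,L\}\le k+2$, then for almost every $(S,x,p)$ the same outputs are produced on the same graph by real filters that are not related to $p$ by (3).*

**Proof:** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ have algebraically independent entries. Differentiating (1) at $(\Lambda,\mathbf 1,p)$ in the direction $(D,\xi,q)$, the transpose of row $a$ is

$$q(\lambda_a)+\xi_a\,p(\lambda_a)+D_{aa}\,\dot p(\lambda_a)+\sum_{b\ne a}D_{ab}\frac{p(\lambda_a)-p(\lambda_b)}{\lambda_a-\lambda_b}. \tag{4}$$

Retain the first $\varrho=\min\{M,L\}$ filters, and take them linearly independent with rational coefficients. Then $p(\lambda_a)$ and $\dot p(\lambda_a)$ are independent, and the values of $p$ span $\mathbb C^\varrho$. Each further generic value $p(\lambda_b)$, $b\in\mathcal N_a$, therefore enlarges the span until it is $\mathbb C^\varrho$, which is reached because $\varrho\le k+2$.

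By (4) and (G2), the differential of the first $\varrho$ outputs with respect to $(S,x)$ alone is onto at every generic real point. By the implicit function theorem, any small change of the first $\varrho$ filters can be compensated by a change of $(S,x)$. Any remaining filters are linear combinations of the first $\varrho$, and keeping those combinations preserves their outputs. The resulting family of filters has dimension $\varrho L\ge4$, whereas (3) has three parameters. □

Consequently, in the directed model on a strongly connected $k$-regular digraph with $N\ge6(k+3)^3L$, a bank of $M\ge2$ generic filters of order $L\ge2$ is identifiable without the graph **if and only if $\min\{M,L\}\ge k+3$**. Compared with the two filters needed in [3], each of the $k+1$ unknown entries in a row of $S$ costs exactly one more filter. Not knowing where those entries lie costs none. For fixed $k$, the linear growth of $N$ with $L$ is also optimal, since $N\ge L_{\max}$ is necessary even on a known graph [3, Prop. 3].

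## 4. PROOFS OF THE LEMMAS

Both proofs specialize the shift to a nearly diagonal matrix. Diagonal matrices alone are not enough, because their resolvents are also sparse. Two short paths remove this extra ambiguity.

### 4.1. Common constructions

**Disjoint neighborhoods.** Put $n=2mL+1$, so that $N\ge6m^3L\ge3n(k+1)^2$. A neighborhood meets $\mathcal C_a$ for at most $(k+1)^2$ nodes $a$. Greedy selection thus gives $3n$ pairwise disjoint neighborhoods, which we fix.

**Wedges.** A *wedge* with head $a$ is a triple $(a,b,c)$ with $b\in\mathcal N_a$, $c\in\mathcal N_b$ and $c\notin\mathcal C_a$. Its *footprint* is $\mathcal C_a\cup\{c\}$. By strong connectivity some edge enters $\mathcal C_a$ from outside, so we can fix one wedge for each head. We need the following selection property.

**(W)** Given a set $\mathcal X_0$ of at most $k+2$ nodes and at most $3k(L+1)$ forbidden edges, there are two wedges that use no forbidden edge and whose footprints are disjoint from each other and from $\mathcal X_0$. At least $n$ of the fixed neighborhoods avoid all three sets.

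Indeed, an edge lies in at most $k+1$ of the fixed wedges, and a node in at most $(k+1)^2$ of their footprints. Each of the two choices therefore excludes at most $3k(L+1)(k+1)+2(k+2)(k+1)^2<N$ heads. The three sets contain at most $3(k+2)\le2n$ nodes, which gives the last assertion.

For two such wedges, let $B$ be the sum of their matrices $e_ae_b^\top+e_be_c^\top$, with the transposes added in the symmetric model.

**Independent tuples.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. To node $a$ attach a tuple $t_a\in\mathbb C^{k+1}$ consisting of $\lambda_a$, then the $\lambda_b$ with $b\in\mathcal N_a$, then padding numbers used for this node only. Choose all the $\lambda_a$ and all padding numbers algebraically independent. We write $t=(z,s_1,\dots,s_k)$ for a variable tuple.

**(T)** Suppose the coefficients of a polynomial $F(t)$ lie in a field of transcendence degree less than $n$. If $F(t_a)=0$ for $n$ nodes with disjoint neighborhoods, then $F=0$.

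Otherwise, adjoining each tuple to that field would raise its transcendence degree by at most $k$. The result would have transcendence degree less than $n(k+1)$ while containing $n(k+1)$ algebraically independent numbers.

### 4.2. Proof of Lemma 1

We determine all solutions, with $w$ among the unknowns, of the linear system

$$d\Phi_\theta(D_j,\xi_j,q_j)=we_j^\top,\qquad j=1,2. \tag{5}$$

For scalar polynomials $\alpha_j,\beta_j,\mu$, the choice

$$D_j=-\beta_j(S),\quad \xi_j=-\alpha_j(S)x,\quad q_j=\alpha_jp+\beta_j\dot p+\mu e_j,\quad w=\mu(S)x \tag{6}$$

satisfies (5), because $D_j$ commutes with $S$. If $W=p_3\dot p_4-\dot p_3p_4$ is nonzero, then $q_1,q_2$ determine the five polynomials. Call (6) *trivial* if the $\alpha_j$ are constant, $\deg\beta_j\le1$ and $\mu\in\mathcal P_{L_1}$. Trivial solutions have $D_j\in\mathcal S_{\mathcal G}$ and $q_j\in\mathcal F$, and for $W\neq0$ they form a space of dimension $L_1+6$.

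It suffices to find one $\theta$ with $W\ne0$ at which all solutions are trivial. By (G2), the same then holds at generic $\theta$, which gives the claim about $w$. The kernel corresponds to the solutions with $(D_2,\xi_2,q_2,w)=0$. These have $\alpha_2=\beta_2=\mu=0$, so they form a space of dimension three.

*Step 1: choice of filters.* Choose $p\in\mathcal F$ with rational coefficients such that:

- the $p_i$ are linearly independent, $\deg p_3=L_3-1$, and $\deg W\ge L_3+L_4-4$;
- for every $z\in\mathbb C$, the vectors $p(z),\dot p(z)$ remain independent after deleting coordinate 1, and also after deleting coordinate 2.

The first conditions define a nonempty Zariski-open set. At a fixed $z$, the last condition fails in codimension $m-2\ge2$, so its failure at some $z$ is confined to a proper subvariety. Hence such a $p$ exists.

Define a linear form on $\mathbb C^m$ by
$$\omega_t(y)=\det[\,p(z),\dot p(z),p(s_1),\dots,p(s_k),y\,].$$
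Fix $z$. The values of $p$ span $\mathbb C^m$, so $\omega_t\ne0$ for general $s$. Each $s_i$ is then a root of the nonzero polynomial $\omega_t(p(\cdot))$. Thus $s\mapsto[\omega_t]$ has finite fibers. Its target, the projectivized annihilator of $p(z),\dot p(z)$, has dimension $k$, so its image is Zariski dense.

If $W(z)\ne0$, then $e_1,e_2$ are independent modulo $p(z),\dot p(z)$. It follows that $\omega_t(e_1)$ is a nonzero polynomial in $t$ and that $\omega_t(e_2)/\omega_t(e_1)$ is nonconstant. Writing $\omega_a=\omega_{t_a}$, algebraic independence gives

$$\omega_a(e_1)\ne0,\qquad \omega_a(p(\lambda_c))\ne0\ \ (c\notin\mathcal C_a),\qquad \frac{\omega_a(e_2)}{\omega_a(e_1)}\ne\frac{\omega_{a'}(e_2)}{\omega_{a'}(e_1)}\ \ (\mathcal C_a\cap\mathcal C_{a'}=\emptyset). \tag{7}$$

*Step 2: the diagonal shift.* Take two wedges from (W), and enlarge the space allowed for the $D_j$ to $\mathcal S^+=\mathcal S_{\mathcal G}\oplus\mathbb CB^2$. We claim that at $(\Lambda,\mathbf 1,p)$ every solution of the enlarged system has the form (6) with $\deg\beta_j\le2$.

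For $a$ outside the footprints, applying $\omega_a$ to (4) gives $\omega_a(q_j(\lambda_a))=w_a\omega_a(e_j)$. Hence
$$F(t)=\omega_t(e_2)\,\omega_t(q_1(z))-\omega_t(e_1)\,\omega_t(q_2(z))$$
vanishes at $t_a$. Together $q_1,q_2$ have at most $2mL<n$ coefficients, so $F=0$ by (T).

Fix $z$ with $W(z)\ne0$. By density, $\omega(e_2)\omega(q_1(z))=\omega(e_1)\omega(q_2(z))$ for every $\omega$ that annihilates $p(z),\dot p(z)$. The forms $\omega\mapsto\omega(e_j)$ are independent, so unique factorization gives $q_j(z)\equiv\mu(z)e_j$ modulo $p(z),\dot p(z)$, with the same $\mu(z)$ for both $j$. Thus
$$q_j=\alpha_jp+\beta_j\dot p+\mu e_j$$
with rational functions $\alpha_j,\beta_j,\mu$. Cramer's rule on the coordinates other than $j$, together with the choice of $p$, shows that $\alpha_j,\beta_j$ have no poles. All five functions are therefore polynomials. Moreover, $\beta_jW=p_3q_{j,4}-p_4q_{j,3}$ has degree at most $L_3+L_4-2$, so $\deg\beta_j\le2$.

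Subtract the corresponding solution (6), so that $q_1=q_2=0$. Let $\gamma_j$ be the coefficient of $B^2$ in $D_j$. For either wedge $(a,b,c)$, applying $\omega_a$ to (4) gives
$$\gamma_j\,\frac{\omega_a(p(\lambda_c))}{\lambda_c-\lambda_a}=w_a\,\omega_a(e_j),\qquad j=1,2.$$
By (7), $(\gamma_1,\gamma_2)$ is a multiple of each of two independent vectors, so it is zero. Every row now gives $w_a\omega_a(e_1)=0$, whence $w=0$. Since $\omega_a\ne0$, the vectors $p(\lambda_a),\dot p(\lambda_a)$ and $p(\lambda_b)$, $b\in\mathcal N_a$, are independent. So (4) forces $D_j=0$ and $\xi_j=0$, which proves the claim.

*Step 3: perturbation.* Put $S_\varepsilon=\Lambda+\varepsilon B$, and note that $I,S_\varepsilon,S_\varepsilon^2\in\mathcal S^+$. At $\theta_\varepsilon=(S_\varepsilon,\mathbf 1,p)$, the solutions (6) with $\deg\beta_j\le2$ and $q_j\in\mathcal F$ solve the enlarged system. They form a space whose dimension does not depend on $\varepsilon$. By Step 2 and upper semicontinuity of nullity, there are no other solutions for small $\varepsilon$.

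For $\varepsilon\ne0$ we have $S_\varepsilon^2\notin\mathcal S_{\mathcal G}$, so $D_j\in\mathcal S_{\mathcal G}$ forces $\deg\beta_j\le1$. Comparing degrees in coordinate 3 of $q_j$ shows that $\alpha_j$ is constant. Coordinate 1 of $q_1$ then gives $\mu\in\mathcal P_{L_1}$. Hence all solutions at $\theta_\varepsilon$ are trivial. □

The proof also yields a local statement.

**(L)** For small $\varepsilon\ne0$, two triples in $\Theta_{\mathcal G}$ that are close enough to $\theta_\varepsilon$ and have the same outputs are equivalent.

Indeed, a transformation (3) near the identity moves any nearby triple into the slice $S_{11}=\lambda_1$, $S_{22}=\lambda_2$, $x_1=1$. No nonzero trivial kernel vector is tangent to this slice. The restriction of $\Phi$ to the slice is therefore an immersion at $\theta_\varepsilon$, and so is locally injective.

### 4.3. Proof of Lemma 2

Call $(S,x)\in\mathcal S_{\mathcal G}\times\mathbb C^N$ a *partner* of $(R,v)\in\mathcal S_{\mathcal G'}\times\mathbb C^N$ if $\mathcal K_\ell(S,x)=\mathcal K_\ell(R,v)$ and this space has dimension $\ell$. By (G1), the points that have a partner are dense. Partners may diverge as $(R,v)$ approaches a special point, so we first encode them in a compact set.

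A partner defines a hyperplane $U\subset\mathcal P_\ell$ and a linear map $A:U\to\mathcal P_\ell$ by
$$U=\{u\in\mathcal P_\ell:u(R)v\in\mathcal K_{\ell-1}(S,x)\},\qquad (Au)(R)v=S\,u(R)v .$$
As $Sx$ is not a multiple of $x$, the map $A$ is not a multiple of the inclusion. After an affine change of $S$, we may take $A$ of unit Hilbert–Schmidt norm and orthogonal to the inclusion. Such normalized pairs $(U,A)$ form a compact set. For every $a$, row $a$ of $S$ shows that

$$u\mapsto[(Au)(R)v]_a\ \text{ and }\ u\mapsto[u(R)v]_c\ \ (c\in\mathcal C_a)\quad\text{are linearly dependent on }U. \tag{8}$$

Dependence is a closed condition. Hence *every* $(R,v)\in\mathcal S_{\mathcal G'}\times\mathbb C^N$ admits a normalized pair satisfying (8) for all $a$.

*Step 1: the form of $(U,A)$.* Let $v=\mathbf 1$, and suppose that row $c$ of $R$ equals $\lambda_ce_c^\top$ for all $c$ in $n$ disjoint neighborhoods. We claim that for any normalized pair satisfying (8), there is a basis $f,g$ of $\mathcal P_2$ with

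$$U=g\,\mathcal P_{\ell-1},\qquad A(gu)=fu. \tag{9}$$

For $u_1,\dots,u_{k+2}\in U$, let $F(t)$ be the determinant whose $i$th row is
$$\big[(Au_i)(z),\ u_i(z),\ u_i(s_1),\dots,u_i(s_k)\big].$$
By (8), $F$ vanishes at the tuples of the $n$ neighborhoods.

Suppose first that the $u_i$ form a basis of $U\cap V$, where $V\not\subseteq U$ is a subspace of $\mathcal P_\ell$ of dimension $k+3$ defined over the algebraic numbers. A hyperplane of $V$ has $k+2$ parameters, and the $Au_i$ have $(k+2)\ell$ coefficients. For a suitable basis, $F$ is thus defined over a field of transcendence degree at most $(k+2)(\ell+1)<n$, and $F=0$ by (T). These subspaces $U\cap V$ are dense among the $(k+2)$-dimensional subspaces of $U$. By continuity, $F=0$ for all choices of the $u_i$.

Evaluations span the dual of $U$, which has dimension $\ell-1\ge k+2$. If $u\mapsto(Au)(z)$ and $u\mapsto u(z)$ were independent for some $z$, we could add $k$ evaluations and keep independence, contradicting $F=0$. Hence $(Au)u'=(Au')u$ for all $u,u'\in U$.

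So $A$ is multiplication by a nonconstant rational function $f/g$, which we take in lowest terms. Every member of $U$ is $g$ times a polynomial of degree less than $\ell-\max\{\deg f,\deg g\}$. Since $\dim U=\ell-1$, this maximum is one, and (9) follows.

Because $\{f,g\}$ and $\{1,z-\lambda_a\}$ span the same space, (8) now says that the functionals

$$[u(R)\mathbf 1]_a,\qquad[(R-\lambda_aI)u(R)\mathbf 1]_a,\qquad[g(R)u(R)\mathbf 1]_c\ \ (c\in\mathcal N_a) \tag{10}$$

of $u\in\mathcal P_{\ell-1}$ are dependent. On this space, evaluations at any $k+2$ distinct points are independent.

*Step 2: the graphs differ in few edges.* Split the $3n$ fixed neighborhoods into three families of size $n$, and let $\mathcal Z$ be the union of one family. Take $C\in\mathcal S_{\mathcal G'}$ with zero diagonal and with zero rows and columns on $\mathcal Z$. Let its other free entries be algebraically independent over $\mathbb Q(\lambda_1,\dots,\lambda_N)$.

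Apply Step 1 to $R=\Lambda+\varepsilon C$, scaling $g$ to unit norm. Along some sequence $\varepsilon\to0$ we have $g\to g_0\ne0$. Divide the second functional in (10) by $\varepsilon$ and pass to the limit. For every $a$, the functionals
$$u(\lambda_a),\qquad\sum_cC_{ac}\,u(\lambda_c),\qquad g_0(\lambda_c)\,u(\lambda_c)\ \ (c\in\mathcal N_a)$$
are dependent.

Suppose $(b,a)\in\mathcal E'\setminus\mathcal E$ with $a,b\notin\mathcal Z$. Evaluation at $\lambda_b$ is not in the span of the evaluations indexed by $\mathcal C_a$. Neither is the second functional, because $C_{ab}$ is transcendental over the $\lambda_c$ and the other entries of its row. Therefore $g_0(\lambda_c)=0$ for some $c\in\mathcal N_a$.

As $g_0$ has at most one root, all such edges end in a set of at most $k$ nodes. In the directed model there are thus at most $k(L+1)$ of them. In the symmetric model both endpoints lie in that set, so there are at most $k^2\le k(L+1)$. Every edge avoids one of the three unions $\mathcal Z$, and hence
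$$|\mathcal E\setminus\mathcal E'|=|\mathcal E'\setminus\mathcal E|\le3k(L+1).$$

*Step 3: the graphs coincide.* If $\mathcal G'\ne\mathcal G$, choose $(b_0,a_0)\in\mathcal E'\setminus\mathcal E$. Put $\mathcal X_0=\mathcal C_{a_0}\cup\{b_0\}$ and $B_0=e_{a_0}e_{b_0}^\top$, adding the transpose in the symmetric model. If $\mathcal G'=\mathcal G$, put $\mathcal X_0=\emptyset$ and $B_0=0$.

Apply (W) with the edges in $\mathcal E\setminus\mathcal E'$ forbidden. Then $R_0=\Lambda+\varepsilon(B+B_0)$ lies in $\mathcal S_{\mathcal G'}$, and Step 1 applies to it. Fix $\varepsilon\ne0$ so small that $\dim\mathcal K_\ell(R_0,\mathbf 1)=\ell$ and any $k+2$ of the functionals $\varphi_c(u)=[u(R_0)\mathbf 1]_c$ are independent on $\mathcal P_{\ell-1}$.

Take any normalized pair satisfying (8) at $(R_0,\mathbf 1)$, and let $g_1$ be the slope of its $g$. At the head of either wedge $(a,b,c)$, the list (10) reads
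$$\varphi_a,\qquad\varepsilon\varphi_b,\qquad g(\lambda_b)\varphi_b+\varepsilon g_1(\varphi_c+\sigma\varphi_a),\qquad g(\lambda_d)\varphi_d\ \ (d\in\mathcal N_a\setminus\{b\}).$$
Here $\sigma=0$ in the directed model and $\sigma=1$ in the symmetric one. Dependence forces $g_1=0$ or $g(\lambda_d)=0$ for some $d$ in the footprint. The two footprints are disjoint and $g$ has at most one root. Hence **$g$ is constant**.

If $\mathcal G'\ne\mathcal G$, the list (10) at $a_0$ is now $\varphi_{a_0}$, $\varepsilon\varphi_{b_0}$ and $g\varphi_d$ for $d\in\mathcal N_{a_0}$. These functionals are independent, a contradiction. Thus $\mathcal G'=\mathcal G$ and $R_0=\Lambda+\varepsilon B$.

*Step 4: the shifts coincide.* Apply Section 4.2 with these wedges and with all $m$ orders equal to $\ell$. Decrease $\varepsilon$ so that (L) holds at $(R_0,\mathbf 1,p)$.

Suppose $S\notin\operatorname{span}\{I,S'\}$. By (G1), there are points $(R_\nu,v_\nu)\to(R_0,\mathbf 1)$, $\nu\ge1$, with partners $(S_\nu,x_\nu)$ such that $S_\nu\notin\operatorname{span}\{I,R_\nu\}$. Pass to a subsequence along which the normalized pairs $(U_\nu,A_\nu)$ converge. By Steps 1 and 3, the limit has $U=\mathcal P_{\ell-1}$, and $A$ is multiplication by a polynomial of degree one. After a fixed affine change of the $S_\nu$, we may assume that $A$ is multiplication by $z$.

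Row $a$ of $S_\nu$ holds the coefficients that express the first functional in (8) through the others. Those others converge to the independent functionals $\varphi_c$, $c\in\mathcal C_a$, and in the limit the coefficients form row $a$ of $R_0$. Hence $S_\nu\to R_0$.

Write $x_\nu=u_\nu(R_\nu)v_\nu$ with $u_\nu\in\mathcal P_\ell$, and rescale $x_\nu$ so that $\|u_\nu\|=1$. Along a subsequence, $u_\nu\to u\ne0$. Since $A_\nu^ju_\nu\in U_\nu$ for $0\le j\le\ell-2$, we obtain $z^{\ell-2}u\in\mathcal P_{\ell-1}$. So $u$ is constant, and after another rescaling $x_\nu\to\mathbf 1$.

The Krylov subspaces agree, so there are filters $p^{(\nu)}\in(\mathcal P_\ell)^m$ with
$$\Phi(S_\nu,x_\nu,p^{(\nu)})=\Phi(R_\nu,v_\nu,p).$$
The Krylov bases of both sides converge to the same independent vectors $\mathbf 1,\dots,R_0^{\ell-1}\mathbf 1$. Hence $p^{(\nu)}\to p$. By (L), the two triples are equivalent for large $\nu$, which contradicts $S_\nu\notin\operatorname{span}\{I,R_\nu\}$. □

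## 5. CONCLUSIONS

On large strongly connected graphs of degree at most $k$ with generic parameters, $k+3$ sufficiently long filters replace all knowledge of the shift in blind multi-filter identification. This number is exact for regular digraphs and equal orders. We do not claim that it is optimal in the symmetric model, nor that the factor $6(k+3)^3$ is. Proposition 2 needs a generic diagonal, so it does not cover adjacency or Laplacian matrices, although Proposition 1 does. Those shifts, an efficient algorithm for the sparsest explanation, and stability under noise remain open.

## 6. REFERENCES

[1] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Trans. Signal Process.*, vol. 61, no. 7, 2013.

[2] S. Segarra, G. Mateos, A. G. Marques, and A. Ribeiro, "Blind identification of graph filters," *IEEE Trans. Signal Process.*, vol. 65, no. 5, 2017.

[3] Y. Zhu, F. J. Iglesias, A. G. Marques, and S. Segarra, "Estimation of network processes via blind graph multi-filter identification," in *IEEE Int. Conf. on Acoustics, Speech and Signal Process.*, 2019.

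[4] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, 1995.

[5] Y. Zhu, F. J. Iglesias, A. G. Marques, and S. Segarra, "Estimating network processes via blind identification of multiple graph filters," *IEEE Trans. Signal Process.*, vol. 68, 2020, arXiv:1909.12980.

[6] A. Natali, M. Coutino, and G. Leus, "Topology-aware joint graph filter and edge weight identification for network processes," arXiv:2007.03266, 2020.

[7] S. Rey, V. M. Tenorio, and A. G. Marques, "Robust graph filter identification and graph denoising from signal observations," arXiv:2210.08488, 2022.

[8] V. M. Tenorio, S. Rey, and A. G. Marques, "Blind deconvolution of sparse graph signals in the presence of perturbations," arXiv:2309.09063, 2023.

[9] C. Ye and G. Mateos, "Blind deconvolution of graph signals: Robustness to graph perturbations," arXiv:2412.15133, 2024.

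[10] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, no. 3, 2017.

[11] R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques, and G. Mateos, "Directed graph topology inference via graph filter identification," arXiv:2606.27455, 2026.

[12] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[13] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[14] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019, arXiv:1806.08688.

[15] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, 1976.
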